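# The Precision Cost of Anti-Correlated Gradient Noise: Sharp Bounds for Bit-Constrained Stochastic Optimization via Gaussian Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise is independent across rounds, a constant number of bits per coordinate preserves the unquantized rate at every horizon. We ask whether this remains true when the noise cancels over time. We use the $B$-bit oracle and the quadratic family of Kim (2026), with stationary Gaussian noise whose spectral density vanishes like $|\omega|^\alpha$ at zero. Unquantized gradients then reach gap $\varepsilon^2$ in order $n=(d/\varepsilon^2)^{1/(1+\alpha)}$ rounds.

We show that the precision must grow with the horizon, and we determine how fast. For $B\gtrsim\log n$, the iteration complexity is $\Theta(n\max\{1,d\log n/B\})$. The threshold for matching the unquantized risk, including its constant, is $\frac12\min\{\alpha,1\}\log_2T$ bits per coordinate. In fixed dimension we also find the exact error exponent for shorter messages; in particular, any fixed $B$ brings the rate back to $T^{-1+o(1)}$. The converses hold for all interactive public-coin protocols. They rest on a bound for the total sensitivity of a message across noise scales, combined with an interpolation of the noise covariance.

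## 1 Introduction

Kim (2026) studies the minimization of $\frac12\|x-\theta\|^2$ when each stochastic gradient reaches the optimizer as a $B$-bit message. For independent Gaussian noise of variance $\sigma^2$, that paper proves the product form $T=\Omega((\sigma^2d/\varepsilon^2)\max\{1,d/B\})$. The bit penalty disappears at $B\asymp d$, whatever the horizon. The paper's treatment of correlated noise replaces $\sigma^2$ by the spectral density at frequency zero.

For several noise models used in learning, that number is zero. Examples are differenced perturbations, fractional Gaussian noise with Hurst index below $1/2$, and the undamped square-root filter of private training. Such noise cancels across rounds, and the unquantized error decays faster than $1/T$. Rounding errors need not cancel in the same way. This raises a question: *must the precision of a gradient grow with the length of the run, and if so, how fast?*

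**Contributions and their status.** Put $r_\alpha=\frac12\min\{\alpha,1\}$. All of the following are proved here. The imported results are listed in Section 8.2.

1. **A budget across scales** (Lemmas 2 and 3). Anti-correlated noise can be split into independent per-round components in many ways, at many scales. A $B$-bit message has total sensitivity $O(B)$ over all of these scales.

2. **The critical precision** (Theorems 1 and 4(b)). The unquantized risk is attained asymptotically with $r\log_2T$ bits per coordinate if $r>r_\alpha$. No protocol attains it if $r<r_\alpha$.

3. **A product form with an unavoidable logarithm** (Theorems 2 and 4(a)). For $B\gtrsim\log n$, the complexity is $\Theta(n\max\{1,d\log n/B\})$. If the total number of bits is too small by a constant factor, the success probability is at most $e^{-d}$.

4. **Short messages** (Theorems 3 and 4(c)). For fixed $d$ and $B/\log_2T\to r$, the risk is $T^{-1-\alpha\min\{1,r/r_\alpha\}+o(1)}$.

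5. **The worst case over all covariances** (Proposition 1). On a cube at the scale of the statistical error, $\frac12\log_2T+O(1)$ bits per coordinate suffice for every temporal covariance. The constant $\frac12$ is optimal.

## 2 Related Work

**Bit-constrained optimization (closest prior work).** Mayekar and Tyagi (2020) study the least precision that preserves the unquantized rate. They show that it is $\Theta(d)$ for Euclidean problems with bounded oracles and fresh noise. We take from Kim (2026) the oracle, the quadratic family and the reduction to mean estimation. We do not use that paper's corollaries on correlated noise. Jiang, Gao and Cai (2026) give unbiased one-bit compressors for unbounded Gaussian gradients and apply them under independent noise.

**Communication-constrained estimation.** The converses of Zhang et al. (2013), Braverman et al. (2016), Barnes, Han and Özgür (2020), and Barnes and Özgür (2021) assume that the observations are independent given the parameter. For scalar Gaussian observations of that kind, one adaptive bit per sample loses only a factor $\pi/2$ (Kipnis and Duchi, 2017). Xu and Raginsky (2017) treat dependent samples and show by example that dependence can make a communication constraint more severe. We know of no earlier sharp converse for noise with a spectral zero at the origin.

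**Anti-correlated noise.** Adenstedt (1974) found the asymptotic variance of the best linear estimator of the mean under such noise. Orvieto et al. (2022) inject differenced noise into gradient descent. Choquette-Choo et al. (2024) analyze negatively correlated noise for private learning. None of these works imposes a bit budget.

**Computing sums.** Sending residues in order to recover a sum is an idea of Körner and Marton (1979). Krithivasan and Pradhan (2009) developed it for Gaussian sources, and wrap-around arithmetic is standard in secure aggregation (Kairouz, Liu and Steinke, 2021). Our scheme for $\alpha>1$ is an instance of it. Viola (2015) studies related logarithmic costs in multiparty addition.

**Analytic tools.** We use Föllmer's (1985) entropy identity and covariance differentiation in the manner of Slepian (1962). At a single scale, our interpolation step is an infinitesimal relative of the Gaussian Hölder inequalities of Chen, Dafnis and Paouris (2015). It is also related to the reverse-hypercontractive converses of Liu, van Handel and Verdú (2018). Averaging entropy over scales is familiar from Hochman (2014). The step specific to this paper is to assign the same low-frequency noise to sparser and sparser sets of rounds.

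## 3 Problem Setup

**Conventions.** We write $\log$ for $\log_2$, $\mathrm{Id}$ for the identity, and $\mathbf 1$ for the all-ones vector. For $a\in\mathbb R^T$ let $\hat a(\omega)=\sum_ta_te^{it\omega}$. For an even function $h$, the symmetric Toeplitz matrix $\mathcal T(h)$ is defined by
$$a^\top\mathcal T(h)a=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat a(\omega)|^2h(\omega)\,d\omega .$$
For $I\subseteq[T]$, $D_I$ is the diagonal projection onto $I$. Constants $c,C>0$ may depend on the spectral density and on fixed exponents such as $\beta$ and $r$. They never depend on $T$, $d$ or $B$.

**Definition 1 ($B$-bit oracle with anti-correlated noise).** Fix $\alpha>0$. Let $S(\omega)=|1-e^{i\omega}|^\alpha S_0(\omega)$, where $S_0$ is even, continuous and strictly positive on $[-\pi,\pi]$. The $d$ coordinates of $(\xi_t)_{t\le T}$ are independent centered Gaussian sequences with covariance $\Sigma=\mathcal T(S)$. The objective is $f_\theta(x)=\frac12\|x-\theta\|^2$, with $\theta\in[-1,1]^d$.

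In round $t$, the optimizer picks $x_t$ using a public coin $U$ and the messages $M_{1:t-1}$. The encoder receives $g_t=x_t-\theta-\xi_t$ and sends
$$M_t=Q_t(g_t,x_t,M_{1:t-1},U)\in\{0,1\}^B.$$
The output $\hat x$ is a function of $U$ and $M=M_{1:T}$. The minimax risk per coordinate is
$$\mathcal R(T,B)=\inf\sup_\theta\ \tfrac1d\,\mathbb E\|\hat x-\theta\|^2 .$$

An optimization gap of $\varepsilon^2$ corresponds to risk $2\varepsilon^2/d$. Differenced white noise has $\alpha=2$, the filter $(1-z)^{1/2}$ gives $\alpha=1$, and fractional Gaussian noise with Hurst index $H<1/2$ has $\alpha=1-2H$. We fix $c_0\in(0,1]$ such that $c_0|\omega|^\alpha\le S(\omega)\le C|\omega|^\alpha$.

As in Kim (2026, Lemma 1), we may regard the encoder as observing $Y_t=x_t-g_t=\theta+\xi_t$. The queries play no further role.

**Remark 1 (The encoder has no private memory).** As in Kim's Definition 1, the encoder sees the past only through the transcript. An encoder with an exact accumulator could compute the final estimate itself.

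Let $\mathcal F(\theta)$ be the trace of the transcript's Fisher information. The van Trees inequality with the cosine prior on $[-\delta,\delta]^d$ (Gill and Levit, 1995) gives
$$\tfrac1d\,\mathbb E\|\hat x-\theta\|^2\ \ge\ \Big(\tfrac1d\sup_\theta\mathcal F(\theta)+\pi^2/\delta^2\Big)^{-1}.\tag{1}$$

The unquantized benchmark is
$$V_T=\min\{a^\top\Sigma a:\mathbf 1^\top a=1\}=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}.$$
Since $\mathcal F\le d/V_T$, every protocol has risk at least $(V_T^{-1}+\pi^2)^{-1}$.

**Lemma 1 (The unquantized problem).**

(a) $\Sigma\succeq c\,\mathcal T(\max\{|\omega|,1/T\}^\alpha)$.

(b) For every $n$ there is a *taper* $a\in\mathbb R^n$ with $\mathbf 1^\top a=1$ and
$$|\hat a(\omega)|^2S(\omega)\le Cn^{-\alpha}(1+n|\omega|)^{-2}.$$

(c) $V_n\asymp n^{-1-\alpha}$, and the minimizing weights satisfy $\|a\|^2\le C/n$.

*Proof.* (a) Since $|\hat a|^2\le T\|a\|^2$, the frequencies $|\omega|\le1/T$ carry at most a fraction $1/\pi$ of $\|a\|^2$. Hence $\Sigma\succeq cT^{-\alpha}\mathrm{Id}$. Average this with $\Sigma\succeq c_0\mathcal T(|\omega|^\alpha)$.

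(b) Put $q=\lceil\alpha\rceil+1$. Take the $q$-fold convolution of the uniform distribution on $\lceil n/q\rceil$ consecutive integers. It has at most $n$ support points, and $|\hat a(\omega)|\le C(1+n|\omega|)^{-q}$.

(c) By (a), (b) and Cauchy–Schwarz, the minimizer satisfies $cn^{-1-\alpha}\le cn^{-\alpha}\|a\|^2\le V_n\le Cn^{-1-\alpha}$. ∎

## 4 The Budget Across Scales

**Definition 2 (Spread covariance).** Let $s>0$ and $L=2^J$ with $J\ge1$. A covariance $\Sigma$ is *$(s,L)$-spread* if $\Sigma\succeq\ell sD_I$ for every $\ell\in\{1,2,4,\dots,L\}$ and every residue class $I\subseteq[T]$ modulo $\ell$.

Such noise contains an independent component of variance $s$ in every round. It can instead be decomposed so that every $\ell$-th round has an independent component of variance $\ell s$.

**Lemma 2 (Anti-correlated noise is spread).** Let $0<\beta<\min\{\alpha,1\}$, $0<u\le1$ and $L\le u^{-\beta}$. Then $\mathcal T(\max\{|\omega|,u\}^\alpha)$ is $(cu^\alpha,L)$-spread.

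*Proof.* Let $h$ be the $2\pi$-periodic extension of $\max\{|\omega|,u\}^\alpha$, and put $\omega_j=\omega+2\pi j/\ell$. For a residue class $I$ modulo $\ell$,
$$|\widehat{D_Ia}(\omega)|\le\frac1\ell\sum_{j<\ell}|\hat a(\omega_j)|.$$
Cauchy–Schwarz and Parseval give
$$\|D_Ia\|^2\le\frac1\ell\Big(\sup_\omega\sum_{j<\ell}\frac1{h(\omega_j)}\Big)\,a^\top\mathcal T(h)a .$$
Order the points $\omega_j$ by their distance from zero on each side. Since $\alpha/\beta>\max\{\alpha,1\}$,
$$\sum_{j<\ell}\frac1{h(\omega_j)}\le2u^{-\alpha}+2\sum_{j=1}^{\ell}(\ell/j)^{\alpha/\beta}\le2u^{-\alpha}+C\ell^{\alpha/\beta}\le Cu^{-\alpha}.\qquad∎$$

We next measure how sensitive a message is to an independent component. For the rest of this section, $\Sigma$ is any positive definite covariance. The parameter $\theta$ has any prior independent of the noise, and the public coin is fixed.

The event $\{M=m\}$ is a product set $\{Y_t\in A_{t,m}\text{ for all }t\}$. We discard transcripts of probability zero. For a standard Gaussian $Z\in\mathbb R^d$, put
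$$\varphi^v_{t,m}(y)=\mathbb P(y+\sqrt vZ\in A_{t,m}).$$

If $\Sigma\succeq vD_I$, we can write $Y_t=\zeta_t+\sqrt v\,Z_t\mathbb 1\{t\in I\}$, where the $Z_t$ are independent standard Gaussians, independent of $(\theta,\zeta)$. Then
$$\mathbb P(M=m\mid\theta,\zeta)=\prod_{t\in I}\varphi^v_{t,m}(\zeta_t)\prod_{t\notin I}\mathbb 1\{\zeta_t\in A_{t,m}\}.\tag{2}$$
The variables $Z_t$, $t\in I$, remain independent given $(\theta,\zeta,M)$. Their conditional means are
$$\mathbb E[Z_t\mid\theta,\zeta,M]=\sqrt v\,G_t(v),\qquad G_t(v):=\nabla\ln\varphi^v_{t,M}(Y_t-\sqrt vZ_t).\tag{3}$$

Let $\mathcal E$ be an event of positive probability determined by $(\theta,M)$. Define
$$\Gamma_t(v)=\mathbb E\big[\|G_t(v)\|^2\,\big|\,\mathcal E\big].$$
This depends only on the joint law of $(\theta,Y,Z_t)$, which is the same for every admissible set $I$ containing $t$. We can therefore compare different decompositions of the noise. When $\mathcal E$ is the sure event, $v\Gamma_t(v)\in[0,d]$, and we call this number the sensitivity at scale $v$.

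**Lemma 3 (Bits bound the total sensitivity).** If $\Sigma\succeq\bar vD_I$, then
$$\sum_{t\in I}\int_0^{\bar v}\Gamma_t(v)\,dv\ \le\ 2\Big(|I|B\ln2+\ln\frac1{\mathbb P(\mathcal E)}\Big).$$

*Proof.* For $t\in I$ write $Y_t=\zeta_t+W_t(\bar v)$, with independent Brownian motions $W_t$. For each $v\le\bar v$, the increment $W_t(\bar v)-W_t(\bar v-v)$ serves as $\sqrt vZ_t$.

Fix $t$, $m$ and $\zeta_t$. The process
$$N_\tau=\varphi_{t,m}^{\bar v-\tau}(\zeta_t+W_t(\tau))$$
is a bounded martingale that ends at $\mathbb 1\{Y_t\in A_{t,m}\}$. The function $N\ln N$ vanishes at this terminal value, so Itô's formula gives
$$-N_0\ln N_0=\frac12\int_0^{\bar v}\mathbb E\Big[N_\tau\big\|\nabla\ln\varphi^{\bar v-\tau}_{t,m}(\zeta_t+W_t(\tau))\big\|^2\Big]d\tau .$$
Dividing by $N_0$ conditions the expectation on $Y_t\in A_{t,m}$. Now sum over $t\in I$ and use (2):
$$\mathbb E\Big[\sum_{t\in I}\int_0^{\bar v}\|G_t(v)\|^2dv\,\Big|\,\theta,\zeta,M\Big]=2\ln\frac1p,$$
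where $p$ is the conditional probability of the realized transcript given $(\theta,\zeta)$.

Given $\zeta$, each message outside $I$ is determined by the earlier messages. Thus $M$ takes at most $2^{|I|B}$ values, and $\mathbb E[1/p]\le2^{|I|B}$. Jensen's inequality gives $\mathbb E[\ln(1/p)\mid\mathcal E]\le\ln(2^{|I|B}/\mathbb P(\mathcal E))$. ∎

## 5 The Critical Precision

To retain nearly all the Fisher information, a protocol needs sensitivity close to $d$ at every scale between $s$ and $Ls$. By Lemma 3, this costs about $\frac d2\log L$ bits.

**Theorem 1 (Precision bound).** Let $\Sigma$ be any $(s,L)$-spread covariance, and let $2B\le d\log L$. Every protocol satisfies
$$\mathcal F(\theta)\le\frac d{V_T}\Big[1-\frac s{2TV_T}\Big(1-\frac{2B}{d\log L}\Big)\Big]\quad\text{for all }\theta.$$
In particular, consider the noise of Definition 1 and fix $r<r_\alpha$. There is $c>0$ such that $\mathcal R(T,B)\ge(1+c)V_T$ for all large $T$, all $d$, and all $B\le rd\log T$.

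*Proof.* Fix $\theta$ and the public coin, and let $\mathcal E$ be the sure event. The score of $Y$ is $\Psi=\sum_tw_t\xi_t$, where $w=\Sigma^{-1}\mathbf 1$. The score of the transcript is $\mathbb E[\Psi\mid M]$. The information lost is therefore
$$\mathcal L:=d/V_T-\mathcal F(\theta)=\mathbb E\|\Psi-\mathbb E[\Psi\mid M]\|^2.$$

Take $v\in[s,Ls]$ and a power of two $\ell\le L$ with $\ell s/2\le v\le\ell s$. Decompose the noise on a residue class $I$ modulo $\ell$. Conditioning also on $\zeta$ can only reduce the error. By conditional independence and (3),
$$\mathcal L\ge\mathbb E\|\Psi-\mathbb E[\Psi\mid\zeta,M]\|^2=v\sum_{t\in I}w_t^2\,(d-v\Gamma_t(v)).$$
Every summand is nonnegative. Averaging over the $\ell$ classes gives
$$\mathcal L\ge\frac s2\sum_{t=1}^Tw_t^2\,(d-v\Gamma_t(v)).$$
Integrate against $dv/v$ over $[s,Ls]$, and apply Lemma 3 to each singleton $\{t\}$:
$$\mathcal L\ln L\ge\frac s2\|w\|^2(d\ln L-2B\ln2).$$
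Since $\mathbf 1^\top w=1/V_T$, we have $\|w\|^2\ge1/(TV_T^2)$. Averaging over the public coin proves the first claim.

For the second claim, choose $\beta\in(2r,\min\{\alpha,1\})$. Let $L$ be the largest power of two not exceeding $T^\beta$. By Lemmas 1 and 2, $\Sigma$ is $(cT^{-\alpha},L)$-spread and $TV_T\le CT^{-\alpha}$. Hence $\mathcal F\le(1-c)d/V_T$ for large $T$. Apply (1) and use $V_T\to0$. ∎

## 6 The Logarithmic Product-Form Bound

Theorem 1 locates the threshold. We now determine how much is lost when the budget is far below it.

**Remark 2 (Why the independent-noise bound is not enough).** The largest white component of $\Sigma$ has variance $\Theta(T^{-\alpha})$. Revealing the rest of the noise and applying the product form for independent noise gives only $\mathcal R\gtrsim\min\{1,T^{-1-\alpha}\max\{1,d/B\}\}$. This misses both the correct power of $d/B$ and the logarithm.

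Instead, we keep the protocol fixed and deform the covariance until the noise contains a common shift of all observations. No estimator can distinguish such a shift from $\theta$. The next lemma shows that the success probability cannot fall quickly during the deformation.

For a symmetric matrix $K$, let $K^I$ be $D_IKD_I$ with its diagonal set to zero. Given $L=2^J$, define the linear map
$$\Phi(K)=\frac1J\sum_{\ell\in\{2,4,\dots,L\}}\ell\sum_{I\bmod\ell}K^I,$$
where the inner sum runs over residue classes. Write $\partial_X$ for the derivative with respect to $\Sigma$ in direction $X$. The probability $\mathbb P_\Sigma(\mathcal E)$ is smooth on the positive definite cone. If it is positive at one point of the cone, it is positive at all of them.

**Lemma 4 (Interpolation step).** Let $K\succeq0$ have constant diagonal $\kappa$. Then
$$\Phi(K)\succeq K-L\kappa\,\mathrm{Id}.$$
If $\Sigma$ is $(s,L)$-spread, then $H(\Sigma):=TB\ln2+L\ln(1/\mathbb P_\Sigma(\mathcal E))$ satisfies
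$$\partial_{\Phi(K)}\ln H\le\frac{2L\kappa}{Js}.$$

*Proof.* By Cauchy–Schwarz,
$$K\preceq\ell\sum_{I\bmod\ell}D_IKD_I=\ell\sum_{I\bmod\ell}K^I+\ell\kappa\,\mathrm{Id}.$$
Averaging over $\ell$ gives the first claim.

For $x\in(\mathbb R^d)^T$, let $h_m(x)=\mathbb P(x_t+\xi_t\in A_{t,m}\text{ for all }t)$. The heat equation gives
$$\partial_Xh_m=\frac12\sum_{t,t'}X_{tt'}\,\nabla_t\cdot\nabla_{t'}h_m.$$
Suppose $\Sigma\succeq vD_I$, and let $t,t'$ be distinct elements of $I$. The two derivatives then act on different factors of (2). At $x=(\theta,\dots,\theta)$ this gives
$$\nabla_t\cdot\nabla_{t'}h_m=\mathbb E\big[\mathbb 1\{M=m\}\,\langle G_t(v),G_{t'}(v)\rangle\,\big|\,\theta\big].$$
Sum over the transcripts with $(\theta,m)\in\mathcal E$, and average over $\theta$. Since $K\succeq0$,
$$\partial_{K^I}\ln\mathbb P_\Sigma(\mathcal E)=\frac12\mathbb E\Big[\sum_{t,t'\in I}K_{tt'}\langle G_t,G_{t'}\rangle-\kappa\sum_{t\in I}\|G_t\|^2\,\Big|\,\mathcal E\Big]\ge-\frac\kappa2\sum_{t\in I}\Gamma_t(v).$$

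The left side does not depend on $v$. For each class modulo $\ell$, average the right side uniformly over $v\in[\ell s/2,\ell s]$. These intervals tile $[s,Ls]$, so
$$\partial_{\Phi(K)}\ln\mathbb P_\Sigma(\mathcal E)\ge-\frac\kappa{Js}\sum_{t=1}^T\int_s^{Ls}\Gamma_t(v)\,dv\ge-\frac{2\kappa}{Js}H.$$
The last step applies Lemma 3 to each of the $L$ classes modulo $L$. Multiplying by $-L/H$ finishes the proof. ∎

**Theorem 2 (Logarithmic product form, with a strong converse).** There are constants $c,c_*,n_0>0$ with the following property. Let $n\ge n_0$ and $\eta^2=n^{-1-\alpha}$, and let $\theta$ be uniform on $[-\eta,\eta]^d$. If $TB\le c\,dn\log n$, then every protocol satisfies
$$\mathbb P\big(\|\hat x-\theta\|^2\le c_*d\eta^2\big)\le e^{-d}.$$
Consequently, for all $T$, $d$ and $B$,
$$\mathcal R(T,B)\ge c\,n_*^{-1-\alpha},\qquad n_*:=\min\Big\{T,\frac k{\log k}\Big\},\quad k:=\max\Big\{2,\frac{TB}d\Big\}.$$

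*Proof.* Fix the public coin. Let $c_*=e^{-9}/(2\pi)$, and let $\mathcal E$ be the event in the statement. We may assume that it has positive probability.

Put $\beta=\frac12\min\{\alpha,1\}$, and let $L=2^J$ be the largest power of two not exceeding $n^\beta$. For $n_0$ large, $J\asymp\log n$ and $L/n\le c_0/4$.

*Step 1: fill the spectral zero.* For $0\le u\le1/n$, define
$$\Sigma_u=\Sigma+\Phi\big(\mathcal T((u^\alpha-|\omega|^\alpha)_+)\big).$$
The matrix inside $\Phi$ has diagonal at most $u^{1+\alpha}$. Also,
$$S(\omega)+(u^\alpha-|\omega|^\alpha)_+\ge c_0\max\{|\omega|,u\}^\alpha.$$
The first claim of Lemma 4 therefore gives
$$\Sigma_u\succeq\tfrac34c_0\,\mathcal T(\max\{|\omega|,u\}^\alpha).$$
By Lemma 2, $\Sigma_u$ is $(cu^\alpha,L)$-spread for $u>0$.

The derivative of $\Sigma_u$ in $u$ is $\Phi(K)$, where $K=\alpha u^{\alpha-1}\mathcal T(\mathbb 1_{[-u,u]})$ has diagonal $\alpha u^\alpha/\pi$. Lemma 4 gives $\frac d{du}\ln H\le CL/J$. Hence $\ln H$ increases by at most $CL/(Jn)$ in this step.

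*Step 2: add a common shift.* For $0\le\lambda\le\eta^2$, define $\Sigma'_\lambda=\Sigma_{1/n}+\lambda\Phi(\mathbf 1\mathbf 1^\top)$. Since $L\eta^2\le c_0n^{-\alpha}/4$,
$$\Sigma'_\lambda\succeq\tfrac12c_0\,\mathcal T(\max\{|\omega|,1/n\}^\alpha)+\lambda\mathbf 1\mathbf 1^\top.$$
This matrix is $(cn^{-\alpha},L)$-spread. By Lemma 4 with $\kappa=1$, $\ln H$ increases by at most $CL\eta^2n^\alpha/J=CL/(Jn)$.

Let $b_0$ and $b_1$ be the values of $\ln(1/\mathbb P(\mathcal E))$ at the start and the end of the whole path. The total increase of $\ln H$ is at most $L\gamma$, where $\gamma=C/(n\log n)$. For $n_0$ large we have $L\gamma\le1$, so $H$ grows by a factor of at most $1+2L\gamma$. Hence
$$b_1\le b_0+2\gamma(TB\ln2+Lb_0)\le3b_0+2\gamma TB.\tag{4}$$

*Step 3: the endpoint.* The final covariance dominates $\eta^2\mathbf 1\mathbf 1^\top$. Under it, $\hat x$ is a randomized function of $X=\theta+\eta Z$. The joint density $p(\theta,x)$ of $(\theta,X)$ satisfies
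$$\int\sup_\theta p(\theta,x)\,dx=(2\eta)^{-d}\big(1+2/\sqrt{2\pi}\big)^d\le\eta^{-d}.$$
A ball of squared radius $c_*d\eta^2$ has volume at most $(2\pi ec_*\eta^2)^{d/2}=e^{-4d}\eta^d$. Thus $b_1\ge4d$.

If the constant in the hypothesis is small enough, then $2\gamma TB\le d$. Inequality (4) now gives $b_0\ge d$. Averaging over the public coin proves the first claim.

Taking $n=Ck/\log k$ with $C$ large gives $\mathcal R\ge c(\log k/k)^{1+\alpha}$. The bound $\mathcal R\ge cT^{-1-\alpha}$ follows from (1) and Lemma 1. ∎

When the entire message is shorter than the critical precision of one coordinate, the exponent itself changes.

**Theorem 3 (Short messages).** Fix $0<\beta<\min\{\alpha,1\}$. For all $T\ge3$ and all $d$ and $B$,
$$\mathcal R(T,B)\ge\frac{c\,4^{-\alpha B/\beta}}{T(\ln T)^C}.$$

The proof combines Lemma 3 with a Fourier argument and is given in Appendix B.

## 7 Achievability: Matching Upper Bounds

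We use two quantizers. Each acts on one coordinate during a *burst* of $n$ consecutive rounds and sends exactly $b$ bits per round. The rounding coins are part of $U$. Neither quantizer needs feedback or bounded gradients.

**Lemma 5 (Fixed grid).** For $n\ge2$ and $b\ge1$, clipping and stochastic rounding achieve root mean squared error at most
$$\sqrt{V_n}+Cn^{-1-\alpha}+C2^{-b}\sqrt{(\ln n)/n}.$$

This guarantee calls for about $\frac\alpha2\log n$ bits. For $\alpha>1$ it is cheaper to recover only the weighted sum of the observations.

**Lemma 6 (Wrap-around).** Let $\Sigma$ be any covariance, let $a\in\mathbb R^n$ satisfy $\mathbf 1^\top a=1$, and fix a modulus $\Delta>0$. Round each $a_tY_t$ stochastically to the grid $2^{-b}\Delta\mathbb Z$, and send its grid index modulo $2^b$. Let $X$ be the sum of the rounded values.

Then $X-\theta$ is centered and sub-Gaussian with variance proxy
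$$a^\top\Sigma a+\tfrac14n\,4^{-b}\Delta^2.$$
The decoder recovers $X$ from any guess at distance less than $\Delta/2$ from $X$.

**Proposition 1 (Every covariance).** Let $\Sigma\succ0$ be arbitrary. Let $\Lambda\ge4$, $\delta=\Lambda\sqrt{V_T}$, and $b\ge\frac12\log T+2\log\Lambda$. On the cube $[-\delta,\delta]^d$, some protocol with $B=db$ has risk at most $(1+17\Lambda^{-2})V_T$.

The constant $\frac12$ cannot be lowered. Take $\alpha\ge1$, $r<\frac12$ and $b\le r\log T$. For large $T$, Theorem 1 and (1) bound the risk on this cube from below by $V_T/(1-c+\pi^2\Lambda^{-2})$. This exceeds the guarantee when $\Lambda$ is a large constant.

**Theorem 4 (Achievability).** Under Definition 1, the following hold.

(a) If $B\ge\alpha\log n_*$, then $\mathcal R(T,B)\le Cn_*^{-1-\alpha}$.

(b) If $r>r_\alpha$ and $B\ge rd\log T$, then $\mathcal R(T,B)\le(1+o(1))V_T$ as $T\to\infty$, uniformly in $d$.

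(c) If $d$ is fixed and $B/\log T\to r\in[0,\infty)$, then $\mathcal R(T,B)\le T^{-1-\alpha\min\{1,r/r_\alpha\}+o(1)}$.

The proofs are in Appendix A.

**Consequence.** Theorems 1–4 give three matching results.

- Let $n=(d/\varepsilon^2)^{1/(1+\alpha)}\ge C$ and $B\ge2\alpha\log n$. The number of rounds needed for gap $\varepsilon^2$ is
$$T=\Theta\Big(n\max\Big\{1,\frac{d\log n}B\Big\}\Big).$$
- If $B/(d\log T)\to r$, then $\mathcal R(T,B)/V_T\to1$ for $r>r_\alpha$, while $\liminf\mathcal R(T,B)/V_T>1$ for $r<r_\alpha$.
- If $d$ is fixed and $B/\log T\to r$, then
$$\mathcal R(T,B)=T^{-1-\alpha\min\{1,\,r/r_\alpha\}+o(1)}.$$
For the lower bound, let $\beta\uparrow2r_\alpha$ in Theorem 3 and also use the unquantized bound.

## 8 Discussion

### 8.1 Practical reading

- **Bit width depends on run length.** To keep the full benefit of anti-correlation, each doubling of the horizon costs asymptotically $r_\alpha$ more bits per coordinate.
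- **Stronger cancellation eventually costs no more.** The unquantized rate keeps improving beyond $\alpha=1$, while the critical precision stays at $\frac12\log T$. Our scheme achieves this by letting overflows wrap around.
- **Coordinates can be served in bursts.** When bits are scarce, it is order-optimal to describe a few coordinates finely over many consecutive rounds and then move on to others.

### 8.2 Limitations

**(L1) Model.** The objective is quadratic, the noise law is known, and the encoder has no private memory. We make no claim about deployed training systems.

**(L2) Spectra.** The matching results concern a single spectral zero at the origin. Lemmas 3, 4 and 6, the first claim of Theorem 1, and Proposition 1 do not require stationarity.

**(L3) Short messages.** In this regime we determine the exponent in $T$ for fixed $d$. We do not determine the dependence on $d$ or the subpolynomial factors.

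**(L4) Proved and imported.** Apart from standard analysis and probability, we import two results. The first is the van Trees inequality (1). The second is Adenstedt's (1974) theorem that, under Definition 1, $T^{1+\alpha}V_T$ converges to a positive finite limit. We use the latter only in Theorem 4(b), for $\alpha>1$.

### 8.3 Open directions

**The constant below the threshold.** Suppose $d\to\infty$ and $B\sim rd\log T$ with $0<r<r_\alpha$. Our bounds show that $\mathcal R/V_T$ has order $r^{-1-\alpha}$. Its exact asymptotic value is unknown.

**Several spectral zeros.** Zeros away from the origin obstruct the aliasing estimate in Lemma 2. It would be interesting to know how their positions affect the critical precision.

## References

- R. K. Adenstedt (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2, 1095–1107.
- B. K. Alpert (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
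- L. P. Barnes, Y. Han and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
- L. P. Barnes and A. Özgür (2021). Fisher information and mutual information constraints. *ISIT*.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- C. A. Choquette-Choo, K. Dvijotham, K. Pillutla, A. Ganesh, T. Steinke and A. Thakurta (2024). Correlated noise provably beats independent noise for differentially private learning. *ICLR*.
- H. Föllmer (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer.
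- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- M. Hochman (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180.
- T. Jiang, M. Gao and S. Cai (2026). Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.
- P. Kairouz, Z. Liu and T. Steinke (2021). The distributed discrete Gaussian mechanism for federated learning with secure aggregation. *ICML*.
- M. Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- A. Kipnis and J. C. Duchi (2017). Mean estimation from adaptive one-bit measurements. arXiv:1708.00952.
- J. Körner and K. Marton (1979). How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory* 25.
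- D. Krithivasan and S. S. Pradhan (2009). Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory* 55.
- J. Liu, R. van Handel and S. Verdú (2018). Second-order converses via reverse hypercontractivity. arXiv:1812.10129.
- P. Mayekar and H. Tyagi (2020). Limits on gradient compression for stochastic optimization. arXiv:2001.09032.
- A. Orvieto, H. Kersting, F. Proske, F. Bach and A. Lucchi (2022). Anticorrelated noise injection for improved generalization. *ICML*.
- D. Slepian (1962). The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* 41.
- E. Viola (2015). The communication complexity of addition. *Combinatorica* 35.
- A. Xu and M. Raginsky (2017). Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Trans. Inf. Theory* 63.
- Y. Zhang, J. C. Duchi, M. I. Jordan and M. J. Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.

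## Appendix A. Deferred Proofs

Coordinates are treated separately. Final estimates are projected onto the parameter interval, which cannot increase the error.

*Proof of Lemma 5.* Clip $Y_t$ to $[-R,R]$, where $R=C\sqrt{\ln n}$. For $C$ large, the clipping error has $L^2$ norm at most $n^{-1-\alpha}$. Round stochastically to $2^b$ equally spaced points, and combine the results with the weights $a$ attaining $V_n$.

By Lemma 1(c), $\|a\|\le C/\sqrt n$, and hence $\|a\|_1\le C$. Clipping therefore contributes at most $Cn^{-1-\alpha}$ in $L^2$. The rounding errors are independent and centered given $Y$, so they contribute at most $\|a\|R/(2^b-1)$. Apply the triangle inequality. ∎

*Proof of Lemma 6.* Given $Y$, the rounding errors are independent and centered, and each lies in an interval of length $2^{-b}\Delta$. Hoeffding's lemma gives the variance proxy. Adding the messages modulo $2^b$ determines $X$ modulo $\Delta$. ∎

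*Proof of Proposition 1.* Use Lemma 6 with the optimal weights, modulus $\Delta=8\delta$, and guess $0$. The variance proxy is at most $(1+16\Lambda^{-2})V_T\le2V_T$.

Decoding fails only if $|X-\theta|\ge3\delta$, which has probability at most $2e^{-2\Lambda^2}$. Failure contributes at most $8\delta^2e^{-2\Lambda^2}\le\Lambda^{-2}V_T$ to the risk. ∎

*Proof of Theorem 4(a).* If $n_*$ is bounded by a constant, output $0$. Otherwise put $b=\lceil\alpha\log n_*\rceil\le B$. Divide the coordinates into at most $1+2db/B$ groups, each of size at most $\lfloor B/b\rfloor$.

Since $b\le C\log k$, we have $T/(1+2db/B)\ge cn_*$. We can therefore give each group its own burst, of a length $n$ with $cn_*\le n\le n_*$. Lemma 5 gives risk $O(n_*^{-1-\alpha})$. ∎

*Proof of Theorem 4(b) and (c).* For (b), take $b=\lfloor r\log T\rfloor$ bits for every coordinate. For (c), serve the coordinates one after another; this reduces the claim to $d=1$ and $b=B$. Lemma 5 with $n=T$ proves both parts when $\alpha\le1$. It also proves (c) when $r=0$. Assume from now on that $\alpha>1$ and $r>0$.

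*Localization.* Put $n=\lfloor\min\{T,4^b\}/\ln^2T\rfloor$. Let $\bar V=Cn^{-1-\alpha}$ bound the noise variance of the length-$n$ taper, and set $\Delta_*=\sqrt{\bar V}\ln T$. We run consecutive wrap-around bursts $j=0,1,\dots$, with moduli $\Delta_j=\max\{\Delta_*,2^{3-j}\}$ and sums $X_j$.

Every burst below has noise variance at most $\bar V$ and length at most $4^b/\ln^2T$. By Lemma 6, its variance proxy is at most $2\Delta_j^2/\ln^2T$. Outside an event of probability $2T\exp(-\ln^2T/256)$, we therefore have $|X_j-\theta|\le\Delta_j/8$ for every $j$. In that case
$$|X_0|\le\Delta_0/4,\qquad|X_{j+1}-X_j|\le3\Delta_{j+1}/8.$$
Starting from the guess $0$, the decoder recovers each sum from the previous one. The exceptional event contributes less than any power of $T$ to the risk.

Use the length-$n$ taper until the modulus reaches $\Delta_*$. This takes $O(\log T)$ bursts and hence $o(T)$ rounds.

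*Part (b).* Here $r>1/2$, so $n=\lfloor T/\ln^2T\rfloor$ for large $T$. Use the remaining $T'=(1-o(1))T$ rounds as one burst, with the optimal weights. Its noise variance is $V_{T'}=(1+o(1))V_T$, by Adenstedt's theorem. Its rounding variance is at most
$$T4^{-b}\Delta_*^2\le T^{1-2r}(\ln T)^CV_T=o(V_T).$$

*Part (c).* Run $N\asymp T/n$ further bursts with the length-$n$ taper $a$, and average their sums. The rounding variance is at most $n4^{-b}\Delta_*^2/N\le\bar V/N$.

The combined weights have transform $\hat a(\omega)D(n\omega)$, where $D(x)=N^{-1}\sum_{j<N}e^{ijx}$. The integral of $|D(n\omega)|^2$ over any interval of length $2\pi/n$ is $2\pi/(nN)$. Summing Lemma 1(b) over such intervals bounds the noise variance by $Cn^{-1-\alpha}/N$.

The risk is therefore $O(n^{-\alpha}/T)$. Since $n=T^{\min\{1,2r\}+o(1)}$ and $r_\alpha=\frac12$, the claim follows. ∎

## Appendix B. Proof of the Short-Message Bound

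Under the product cosine prior, the parameters and noise of all coordinates but one can be included in the public coin. It therefore suffices to bound the Fisher information for $d=1$ and apply (1).

We split the noise into independent blocks. We then show that, within a block, short messages depend smoothly on the block's low-degree polynomial trend.

**Parameters.** Fix $\beta'\in(\beta,\min\{\alpha,1\})$ and put
$$\epsilon_0=1-\beta/\beta',\qquad q=\lceil\alpha\rceil+1,\qquad J=\lceil2B\beta'/\beta\rceil,\qquad L=2^J.$$
Then $2B/J\le1-\epsilon_0$. Let $n'$ be the least power of two with $n'\ge L^{1/\beta'}$, so that $L\le n'\le C4^{B/\beta}$. Let $N$ be a power of two in $[C_1\ln T,2C_1\ln T]$, where the large constant $C_1$ is chosen at the end. Put $n=Nn'$ and $s=n^{-\alpha}$.

We will prove
$$\mathcal F(\theta)\le CTn^\alpha(\ln T)^C,\tag{5}$$
which implies Theorem 3. If $n>T$, this follows from Lemma 1(c). Otherwise, add unused rounds so that $n$ divides $T$. This at most doubles $T$.

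**Step 1: independent blocks.** For $h$ a power of two, let $P_h$ be the orthogonal projection onto sequences that are polynomials of degree less than $q$ on each dyadic interval of length $h$. These are the nested spaces underlying Alpert's (1993) multiwavelets. Note that $P_1=\mathrm{Id}$.

On such an interval, subtract from a sequence $a$ the polynomial interpolating its first $q$ values. The remainder is a $q$-fold partial sum of the $q$-th differences of $a$, and partial summation has norm at most $h$. Apply this to the part of $a$ with frequencies $|\omega|\le1/h$, and use $\|\mathrm{Id}-P_h\|\le1$ on the rest. This gives
$$\mathrm{Id}-P_h\preceq2\,\mathcal T(\min\{1,(h|\omega|)^{2q}\}).$$
Since $2q>\alpha$, summing over dyadic $h$ and using Lemma 1(a) yields
$$\Sigma\succeq c\,(\Sigma^\circ+T^{-\alpha}P_n),\qquad\Sigma^\circ:=\sum_{h\le n}h^{-\alpha}(\mathrm{Id}-P_h).$$

Move the excess noise into the public coin, and rescale so that $c=1$. The $T/n$ blocks of length $n$ are now independent. By the chain rule for Fisher information, it suffices to bound the information in one block by $Cn^{1+\alpha}(\ln T)^C$, for every deterministic protocol. By translating the encoders, we may take $\theta=0$.

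Within one block, let the columns of $O\in\mathbb R^{n\times q}$ be an orthonormal basis of the range of $P_n$, with first column $\mathbf 1/\sqrt n$. Put $\nu^2=(n/T)^\alpha\le1$. The observations are
$$Y=\xi^\circ+\sqrt s\,O(x+\nu Z),\qquad x=\theta\sqrt{n/s}\;e_1,$$
where $\xi^\circ\sim\mathcal N(0,\Sigma^\circ)$ and $Z\sim\mathcal N(0,\mathrm{Id}_q)$ are independent. Note that $O^\top\xi^\circ=0$.

Let $\pi_m(x)$ be the probability of transcript $m$ for a general $x\in\mathbb R^q$. Our goal becomes
$$\sum_m\frac{(\partial_1\pi_m(0))^2}{\pi_m(0)}\le C(\ln T)^C.\tag{6}$$

**Step 2: randomize the trend.** Replace $x$ by an independent $X\sim\mathcal N(0,\mathrm{Id}_q)$. The covariance of $Y$ then dominates
$$\Sigma'=\sum_{h\le n'}h^{-\alpha}(\mathrm{Id}-P_h)+s\,\mathrm{Id},$$
which has $N$ diagonal sub-blocks of length $n'$. We claim that each sub-block is $(s',L)$-spread, with $s'=cs$.

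A polynomial $p$ of degree less than $q$ on $h$ consecutive integers satisfies
$$\max|p|^2\le C\|p\|^2/h.\tag{7}$$
Let $I$ be a residue class modulo $\ell\le L$. It meets each dyadic interval of length at most $\ell$ in at most one point. Apply (7) to each term of
$$a=P_\ell a+\sum_{2\le h\le\ell}(P_{h/2}-P_h)a.$$
This gives
$$\|D_Ia\|\le C\Big[(\ell s)^{-1/2}+\sum_{2\le h\le\ell}h^{(\alpha-1)/2}\Big](a^\top\Sigma'a)^{1/2}.$$
The dyadic sum is at most $C\ell^{(\alpha/\beta'-1)/2}$. Since $\ell^{\alpha/\beta'}\le(n')^\alpha\le1/s$, this is at most $C(\ell s)^{-1/2}$. The claim follows.

**Step 3: one sub-block blurs a phase.** Consider Gaussian observations $Y\in\mathbb R^{n'}$ with $(s',L)$-spread covariance and any mean. Suppose $\psi\in\mathbb R^{n'}$ and $\lambda>0$ satisfy
$$\max_t|\psi_t|\le\lambda,\qquad\|\psi\|^2\ge c_2n'\lambda^2,\qquad n's\lambda^2\ge1,\tag{8}$$
for a constant $c_2>0$. We claim that every protocol satisfies
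$$\sum_m\big|\mathbb E[\mathbb 1\{M=m\}e^{i\langle\psi,Y\rangle}]\big|\le1-c.\tag{9}$$

Put $A^2=48/\epsilon_0$ and $\bar v=\min\{Ls',(A\lambda)^{-2}\}$. Apply Lemma 3 to singletons with the sure event, and average against $dv/v$ on $[\bar v/L,\bar v]$. Since $2B/J\le1-\epsilon_0$, some $v$ in this interval satisfies
$$\sum_t\psi_t^2(1-v\Gamma_t(v))\ge\epsilon_0\|\psi\|^2.$$
Let $\ell\ge1$ be the least power of two with $\ell s'\ge v$. Then $\ell\le L$ and $v/\ell\ge\min\{s'/2,\bar v/L\}$. By (8) and $n'\ge L$,
$$w:=n'\lambda^2v/\ell\ge c.$$

For a class $I$ modulo $\ell$, use the decomposition (2) at variance $v$. Let $Z_t'$ be a conditionally independent copy of $Z_t$ given $(\zeta,M)$. Define
$$\tau_t=\mathbb E\big[(Z_t-Z_t')^2\,\mathbb 1\{|Z_t-Z_t'|\le A\}\,\big|\,\zeta,M\big].$$
By (3), $\mathbb E(Z_t-Z_t')^2=2(1-v\Gamma_t(v))$. Both variables are marginally standard Gaussian, so $\mathbb E(Z_t-Z_t')^4\le48$. Hence
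$$\mathbb E\tau_t\ge2(1-v\Gamma_t(v))-\epsilon_0.$$
It follows that, for some class $I$, the variable $W=v\sum_{t\in I}\psi_t^2\tau_t$ satisfies
$$\mathbb EW\ge\epsilon_0c_2w,\qquad0\le W\le A^2w.$$

We have $|\psi_t|\sqrt v\,A\le1$, and $1-\cos y\ge y^2/4$ for $|y|\le1$. Therefore
$$\big|\mathbb E[e^{i\psi_t\sqrt vZ_t}\mid\zeta,M]\big|^2=\mathbb E\big[\cos(\psi_t\sqrt v(Z_t-Z_t'))\,\big|\,\zeta,M\big]\le1-\tfrac14v\psi_t^2\tau_t.$$
By conditional independence, the left side of (9) is at most $\mathbb Ee^{-W/8}$. Convexity gives
$$\mathbb Ee^{-W/8}\le1-\frac{\mathbb EW}{A^2w}\big(1-e^{-A^2w/8}\big)\le1-c.$$
This proves (9).

**Step 4: combine the sub-blocks.** Let $z\in\mathbb R^q$ satisfy $\|z\|^2\ge N$. Put $\psi=Oz/\sqrt s$ and $\lambda=\max_t|\psi_t|$. Then
$$\langle\psi,Y\rangle=\langle z,X+\nu Z\rangle,\qquad n's\lambda^2\ge\|z\|^2/N\ge1.$$
By (7), $\|\psi\|^2\ge2c_2n\lambda^2$ for a constant $c_2$. Hence at least $c_2N$ sub-blocks satisfy (8).

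Condition on the noise in excess of $\Sigma'$. The sub-blocks become independent. For each transcript, the expectation of $\mathbb 1\{M=m\}e^{i\langle\psi,Y\rangle}$ then factors over them. Sum the absolute values over the messages, from the last sub-block to the first. Since (9) holds for every protocol, it applies after every prefix of messages. We obtain
$$\sum_m\big|\mathbb E[\mathbb 1\{M=m\}e^{i\langle z,X+\nu Z\rangle}]\big|\le e^{-c_3N},\tag{10}$$
where $c_3>0$ does not depend on $C_1$.

**Step 5: from Fourier decay to Fisher information.** Let $\phi$ be the standard Gaussian density on $\mathbb R^q$. The joint density of $(X,M)$ is $p_m(x)=\phi(x)\pi_m(x)$.

We can write $X$ as $(X+\nu Z)/(1+\nu^2)$ plus a Gaussian that is independent of $Y$ and has coordinate variance at least $\nu^2/2$. By (10), the Fourier transforms of the $p_m$ satisfy
$$\sum_m|\hat p_m(z)|\le e^{-c_3N-\nu^2\|z\|^2/4}\qquad\text{for }\|z\|\ge2\sqrt N.$$
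The same sum is at most $1$ for every $z$. Fourier inversion now gives
$$\sum_m\sup_x|\partial_1^2p_m(x)|\le C\big(N^{(q+2)/2}+e^{-c_3N}\nu^{-q-2}\big)\le C(\ln T)^{(q+2)/2}.$$
The last inequality uses $\nu^2\ge T^{-\alpha}$ and a sufficiently large $C_1$.

By Taylor's formula, every nonnegative $C^2$ function $f$ on $\mathbb R$ satisfies $(f')^2\le2f\sup|f''|$. Apply this to $p_m$ along the first axis. Since $\nabla\phi(0)=0$,
$$\sum_m\frac{(\partial_1\pi_m(0))^2}{\pi_m(0)}=\frac1{\phi(0)}\sum_m\frac{(\partial_1p_m(0))^2}{p_m(0)}\le C(\ln T)^{(q+2)/2}.$$
This is (6). It implies (5) and proves Theorem 3. ∎
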